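\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{U^{\mathfrak{p}}}
\newcommand{\OPT}{\textnormal{\texttt{OPT}}}
\newcommand{\Test}{\textnormal{\textsf{Test}}}
\newcommand{\Team}{\textnormal{\textsf{Team}}}
\newcommand{\Probe}{\textnormal{\textsf{Probe}}}
\newcommand{\Ladder}{\textnormal{\texttt{Ladder}}}

\title{Regret-Minimizing Contracts for Teams:\\The Price of Bounded Payments}
\author{Claude}
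\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a principal who contracts with a team of $N\ge 2$ agents and knows their costs only up to an error $\delta$. For one agent, Bernasconi, Castiglioni, and Marchesi showed that the worst-case regret is $\Theta(\sqrt\delta)$, by an operation that keeps payments in $[0,1]$ if they start there. We determine how large payments must be to protect a \emph{team} contract against uncertainty. The benchmark knows the costs and pays each agent at most $1$, the maximum reward. The principal may pay each agent at most $B$. Contracts may be randomized and send private signals, but they collect no reports, and equilibria are selected in favor of the principal.

We prove that there is a sharp threshold: \emph{the worst-case regret vanishes as $\delta\to0$ if and only if $B\ge 2N-1$}. For fixed $N$ and $B\ge 2N-1$, it vanishes more slowly than every power of $\delta$. Up to a factor logarithmic in $1/\delta$, it equals
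\[
\exp\left(-\sqrt{2\,\ln\frac{B-1}{N-1}\,\ln\frac1\delta}\,\right).
\]
For fixed $N$, we determine the whole trade-off between $\delta$ and $B\ge 2N-1$ up to such a factor. In particular, regret $O(\sqrt\delta)$ is achievable if and only if $B=\Omega(1/\sqrt\delta)$. The upper bounds come from an explicit transformation of contracts that uses no knowledge of the costs or of the outcome distributions.
\end{abstract}

\section{Introduction}

In a \emph{hidden-action principal-agent problem}, a principal pays for outcomes in order to influence actions that they cannot observe. An optimal contract usually leaves the agent exactly indifferent between the desired action and some other one. A tiny error in the principal's estimate of the costs can therefore cause a large loss.

\citet{BCM24} quantified this issue through the \emph{regret} of a contract, which compares it with what a principal who knew the costs would earn. They proved that, when the costs are known up to $\delta$, the worst-case regret is $\Theta(\sqrt\delta)$. The upper bound follows from \emph{linearization}, which replaces a contract $p$ with $p+\alpha(r-p)$, where $r$ is the reward vector. This operation needs no extra liquidity: if rewards and payments lie in $[0,1]$, so do the new payments. Hence, their bound also applies to \emph{bounded} contracts, the class commonly used when contracts are learned from data \citep{Zhu23,Chen24,Ai26}.

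Many contracts, however, are written for \emph{teams} \citep{Hol82,BFNW12,DEFK23}. In a team, a small change in the action of one agent modifies the incentives of the others, whose reactions modify the incentives of the first agent again. A classical way of controlling such effects is to test the agents secretly and rarely \citep{Rah12}. A rare test provides incentives only if it carries a large bonus, and no real principal can promise arbitrarily large bonuses. This leads to the question addressed in this paper: \emph{How large must payments be for a team contract to withstand a small uncertainty about the costs?}

\subsection{Our Contributions}

We consider $N\ge2$ agents with arbitrary finite action sets, whose actions jointly determine the distribution of an outcome with reward in $[0,1]$. The principal commits to a randomized contract with private signals, as in \citep{CBCG24}. The agents send no reports, and they play the Nash equilibrium preferred by the principal. The benchmark $\OPT(c)$ is the utility of a principal who knows the costs $c$ and pays each agent at most $1$. We denote by $\cR^\star(N,B,\delta)$ the smallest regret that can be guaranteed with payments of at most $B$ per agent, in the worst case over instances whose costs are known up to $\delta$.

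As a preliminary step, Section~\ref{sec:public} shows that private signals are needed. Deterministic contracts, which are worst-case optimal up to constants for one agent, have constant regret for two agents, whatever the size of the payments. Our main results come in two parts.

\subsubsection{Part One: A Threshold on the Size of Payments}

The first result identifies when small uncertainty implies small regret (see Theorems~\ref{thm:below} and~\ref{thm:upper}).

\begin{informal}[Informal]
For fixed $N\ge2$ and $B\ge1$, the regret $\cR^\star(N,B,\delta)$ tends to zero as $\delta\to0$ if and only if $B\ge 2N-1$.
\end{informal}

Thus, a principal with two agents must be ready to pay three times the benchmark's cap, and $2.99$ times is not enough. Below the threshold, we exhibit instances in which changing the cost of one action per agent by at most $\delta$ starts a chain of deviations that no contract can stop.

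\subsubsection{Part Two: The Regret Above the Threshold}

The second result determines how fast the regret vanishes (see Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is expressed through the quantities
\begin{equation}\label{eq:lambda}
D:=\frac{B-1}{N-1},\qquad
\lambda:=\max_{k\in\{0,1,2,\dots\}}\Big(\delta\,D^{-k(k+1)/2}\Big)^{\frac1{k+2}},\qquad
K:=1+\Big\lceil\log_D\frac2\delta\Big\rceil .
\end{equation}

\begin{informal}[Informal]
For all $N\ge2$, $B\ge 2N-1$, and $\delta\in(0,1]$, it holds that
\[
\lambda/3000\;\le\;\cR^\star(N,B,\delta)\;\le\;8N^2K\lambda .
\]
\end{informal}

For fixed $N$ and $B$, we have $\lambda=\Theta\big(\exp(-\sqrt{2\ln D\,\ln(1/\delta)})\big)$. Hence, no fixed cap gives regret polynomial in $\delta$. The single-agent rate $\sqrt\delta$ is recovered exactly when the cap grows at least as fast as $1/\sqrt\delta$ (Corollary~\ref{cor:rates}).

The upper bound is attained by the \emph{ladder contract} of Section~\ref{sec:ladder}, which secretly assigns a \emph{level} to each agent. Agents at level $0$ are paid to keep the team close to an equilibrium of a given contract. This takes payments up to $2N-1$ and leaves them large rents, so level $0$ must be rare. Agents at level $k$ receive their incentives in tests in which their teammates are at level $k-1$. The cap allows the tests of each level to be $D$ times more frequent than those of the previous one, while each level amplifies the error inherited from below. Balancing the two effects gives $\lambda$. Our lower bounds show that neither $2N-1$ nor $D$ can be improved by any other contract.

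We do not close the factor $O(N^2K)$ between the two bounds, and we make no claim about the complexity of finding the equilibria that we construct.

\subsection{Related Works}

\paragraph{Works on a Single Agent With Uncertainty}
Our starting point is \citep{BCM24}, from which we take the notions of uncertainty level and regret. Linearization was used earlier by \citet{DRT21} to turn approximate incentive compatibility into exact incentive compatibility. \citet{Car15} studies max-min guarantees when the agent may have unknown actions.

\paragraph{Works on Contracts for Teams}
Our contracts are those of \citet{CBCG24}, who show that they can outperform deterministic ones by an unbounded factor and compute nearly optimal ones. Their bound on the payments is exponential in the size of the instance. \citet{CMG23} handle approximate incentive compatibility when each agent has an individual outcome. \citet{DEFK25} obtain constant-factor guarantees that hold in every equilibrium, for submodular rewards and known costs. \citet{DT22} and \citet{PT24} extend the max-min approach to teams with unknown actions. None of these works studies how the loss caused by a small cost error depends on a payment cap.

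\paragraph{Related Ideas in Different Settings}
Secret recommendations as a means of testing agents are due to \citet{RO10} and \citet{Rah12}, who also use duality arguments like Lemma~\ref{lem:dual}. Our construction combines such tests with the gap function of \citet{NI55} and with the theorem of \citet{vSK97} on team-maxmin equilibria. Selecting an equilibrium by maximizing a potential goes back to \citet{MS96}, and \citet{Ui01} relates it to robustness in the sense of \citet{KM97}. The unraveling in Section~\ref{sec:below} is in the spirit of the traveler's dilemma \citep{Bas94}.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:model} describes the interaction between the principal and the team, and Section~\ref{sec:regret} defines the regret.

\subsection{Team Problems Under Uncertainty}\label{sec:model}

An \emph{instance} with $N$ agents is a tuple $(A,\Omega,r,\cC,F)$. Here $A=A_1\times\dots\times A_N$ is a finite set of action profiles, $\Omega$ is a finite set of outcomes, $r\in[0,1]^\Omega$ is the reward vector, and $F_a$ is the distribution of the outcome under $a\in A$. The \emph{uncertainty set} $\cC$ consists of cost profiles $c=(c_1,\dots,c_N)$ with $c_i:A_i\to[0,1]$. Each agent has an action that costs zero under every $c\in\cC$. The \emph{uncertainty level} is $d(\cC):=\sup_{c,c'\in\cC}\max_i\|c_i-c_i'\|_\infty$.

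A \emph{contract} $\gamma$ is a finitely supported distribution over tuples $(s_1,\dots,s_N,p_1,\dots,p_N)$, where $s_i$ is a signal for agent $i$ and $p_i\in\mathbb{R}_+^\Omega$ is a payment vector. The timing is as follows:
\begin{enumerate}
\item[(i)] The principal announces $\gamma$ and privately draws a tuple from it.
\item[(ii)] Each agent $i$ observes only the component $s_i$ of the draw, and chooses $a_i\in A_i$ at cost $c_i(a_i)$.
\item[(iii)] An outcome $\omega\sim F_a$ is realized. The principal collects $r_\omega$ and pays $p_{i,\omega}$ to each agent $i$.
\end{enumerate}
We let $\cP_B$ be the set of contracts whose payments all lie in $[0,B]$. A contract is \emph{public} if all the agents receive the same signal and this signal determines the payment vectors. Deterministic contracts are public.

The agents know the cost profile; Corollary~\ref{cor:private} removes this assumption from the upper bound. A strategy $x_i$ maps the signals of agent $i$ to distributions over $A_i$, so the strategies form a polytope $X_i$. For a profile $x\in X:=\prod_iX_i$, we write $R(x)$ for the expected reward, $P_i(x)$ for the expected payment to agent $i$, and $C_i(x_i)$ for their expected cost. These functions are affine in each agent's strategy separately. We also let
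\[
P:=\sum_iP_i,\qquad U:=R-P,\qquad u_i:=P_i-C_i,\qquad
G(x):=\sum_i\Big(\max_{y_i\in X_i}u_i(y_i,x_{-i})-u_i(x)\Big).
\]
We call $G(x)\ge0$ the \emph{gap} of $x$. The (Nash) equilibria are the profiles with zero gap. As usual in multi-agent contract design, the principal's utility $\Up(\gamma,c)$ is the maximum of $U$ over the equilibria of $\gamma$ under $c$.

\subsection{Regret Under a Payment Cap}\label{sec:regret}

\begin{definition}[Worst-case regret]
Given an instance, let $\OPT(c):=\sup_{\gamma\in\cP_1}\Up(\gamma,c)$. The \emph{regret} of a contract $\gamma$ is $\cR(\gamma):=\sup_{c\in\cC}\{\OPT(c)-\Up(\gamma,c)\}$. We define $\cR^\star(N,B,\delta)$ as the supremum of $\inf_{\gamma\in\cP_B}\cR(\gamma)$ over all instances with $N$ agents and $d(\cC)\le\delta$.
\end{definition}

Throughout the paper, $N\ge2$, $B\ge1$, and $\delta\in(0,1]$. All our lower bounds remain valid if the benchmark is restricted to deterministic contracts and pure equilibria, since their proofs use only these.

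\section{Why Are Private Signals Needed?}\label{sec:public}

We start by showing that public contracts cannot have vanishing regret, even without a cap.

\begin{proposition}\label{prop:public}
For every $\delta\in(0,1]$, there is an instance with two agents, two outcomes, and $d(\cC)=\delta$ in which every public contract has regret at least $1/12$.
\end{proposition}

In this instance, one agent supervises the other, and careful supervision costs either $0$ or $\delta$. When it costs $\delta$, a supervisor who is paid for success prefers to be lenient, and one who is paid for failure prefers to block the project. Private signals resolve this conflict, because they let the principal reward success in some contingencies and failure in others.

\section{Below the Threshold: The Regret Does Not Vanish}\label{sec:below}

Section~\ref{sec:tools} provides two lemmas that are shared by our main lower bounds. Section~\ref{sec:unravel} applies them to caps $B<2N-1$.

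\subsection{Two Tools for Lower Bounds}\label{sec:tools}

The first lemma bounds the payments in an equilibrium from below.

\begin{lemma}\label{lem:dual}
Fix an equilibrium $x$ of a contract under costs $c$, and an agent $i$. For each $b\in A_i$, choose an alternative $b'\in A_i$ and a multiplier $\mu(b)\ge0$. Define the \emph{saving} and the \emph{residual}
\[
S_i(a):=\mu(a_i)\big(c_i(a_i)-c_i(a_i')\big),\qquad
Q_i(a):=F_a+\mu(a_i)\big(F_{(a_i',a_{-i})}-F_a\big).
\]
Then $P_i(x)\ge\E\big[S_i(a)+\langle Q_i(a),p_i\rangle\big]$, where the expectation is over the draw of the contract and the equilibrium actions.
\end{lemma}

The second lemma turns a drop in the achievable utility into regret. Its hypothesis on $F$ ensures that payments promised with one cost profile in mind are partly due under the other as well.

\begin{lemma}\label{lem:convert}
Consider an instance with $\cC=\{c,\tilde c\}$ in which $F_{a,\omega}\le 2F_{a',\omega}$ and $\langle F_a,r\rangle\ge1/4$ for all $a,a'\in A$ and $\omega\in\Omega$. Suppose that, for some $\eta,\kappa,\tilde\kappa>0$:
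\begin{enumerate}
\item $\OPT(c)\ge\frac14+\eta$;
\item under $c$, every equilibrium of every contract in $\cP_B$ satisfies $U\le\frac14+\kappa P$;
\item under $\tilde c$, every equilibrium of every contract in $\cP_B$ satisfies $U\le\frac14-\tilde\kappa P$.
\end{enumerate}
Then every $\gamma\in\cP_B$ has $\cR(\gamma)\ge\eta/(1+2\kappa/\tilde\kappa)$.
\end{lemma}

In both families of hard instances, each agent has actions $\{0,1,\dots,n\}\cup\{\bot\}$. An agent who plays $\bot$ is \emph{idle} and has zero cost. The other agents are \emph{active}.

\subsection{An Unraveling That No Contract Can Stop}\label{sec:unravel}

\begin{definition}[``Unraveling'' instances]\label{def:unravel}
Let $L:=2N-1$ and $B<L$. Set
\[
g:=\min\Big\{1,\frac{L-B}2\Big\},\qquad \tau:=\frac{g}{128L^2},\qquad \Delta:=4L\tau,\qquad n:=\lceil1/\delta\rceil .
\]
The \emph{height} of a profile $a$ is
\[
h(a):=\begin{cases}
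N(M-1)+\sum_i|a_i-M+1| & \text{if all agents are active, where } M:=\max_ia_i,\\[2pt]
Nn+\sum_{i\text{ active}}(n-a_i) & \text{otherwise.}
\end{cases}
\]
\begin{itemize}
\item There are three outcomes $\omega_\star,\omega_1,\omega_0$. The first has reward $1$ and the others have reward $0$.
\item Outcome $\omega_\star$ has probability $\frac14+\Delta\cdot|\{i:a_i\ne\bot\}|$, outcome $\omega_1$ has probability $2L\tau-\tau h(a)/n$, and $\omega_0$ has the remaining probability.
\item The uncertainty set is $\{c,\tilde c\}$, where $\tilde c_i(k):=L\tau-(L-g)\tau k/n$ for $0\le k\le n$. The profile $c$ agrees with $\tilde c$, except that $c_i(0):=\tilde c_i(1)$ for every $i$.
\end{itemize}
\end{definition}

The height has two properties. First, an agent who moves away from $(0,\dots,0)$ alone raises it by $2N-1$ with each step after the first. Under $c$, a payment of $1$ on $\omega_1$ therefore keeps everybody at $0$. Second, an agent with the \emph{lowest} action changes the height by only $1$ when taking a step. Under $\tilde c$, no payment of at most $B$ can stop that agent, and the team unravels up to action $n$. At that point, $\omega_1$ no longer carries information about who is idle.

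\begin{theorem}\label{thm:below}
Let $N\ge2$ and $1\le B<2N-1$, and let $g$ be as in Definition~\ref{def:unravel}. Then $\cR^\star(N,B,\delta)\ge g^2/(5000N)$ for every $\delta\in(0,1]$.
\end{theorem}

\section{Above the Threshold: The Ladder Contract}\label{sec:ladder}

From now on, $B\ge 2N-1$, and $D$, $\lambda$, and $K$ are as in Equation~\eqref{eq:lambda}. Notice that $D\ge2$, $K\ge2$, and $\sqrt\delta\le\lambda\le1$. Section~\ref{sec:construction} defines the ladder contract, and Section~\ref{sec:guarantees} states its guarantees.

\subsection{The Construction}\label{sec:construction}

Let $\epsilon:=2\lambda$. For levels $k=0,\dots,K$, define
\[
w_k:=\begin{cases}0&k=0,\\ D^{k-K}&k\ge1,\end{cases}\qquad
e_k:=\begin{cases}\epsilon&k<K,\\0&k=K,\end{cases}\qquad
m_k:=w_k+e_k,
\]
and let $w_{K+1}:=0$. The number $m_k$ will be the total weight with which an agent is at level $k$. The part $w_k$ measures incentives that come from tests against level $k-1$, and the part $e_k$ measures incentives to keep the gap small. The share of the principal's utility offered at level $k$ is $\beta_k$, where
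\[
\beta_0:=\delta,\qquad \beta_k:=\beta_{k-1}\,m_k/\epsilon\quad(1\le k\le K).
\]
Finally, we need the auxiliary quantities
\[
W_k:=\sum_{l=k+1}^Kw_l,\qquad V_k:=1-\frac1B+\frac{NW_k}B,\qquad
q_k:=m_k-\frac{w_k+(N-1)(e_k+w_{k+1})}B .
\]

\begin{definition}[Ladder contract]\label{def:ladder}
Let $\gamma\in\cP_1$. If $\lambda>1/8$, the contract $\Ladder(\gamma)$ pays nothing. Otherwise, it draws $(s,p)\sim\gamma$ and, independently, one of the following \emph{scenes}, with probability proportional to its weight.
\begin{itemize}
\item $\Test(k,i)$, for $1\le k\le K$ and each agent $i$, has weight $w_k/B$. Agent $i$ is at level $k$ and is paid $(1-\beta_k)Bp_i+\beta_kr$. The other agents are at level $k-1$ and are paid nothing.
\item $\Team(k)$, for $0\le k\le K$, has weight $q_k$. Every agent is at level $k$ and is paid
\[
\frac1{q_k}\Big((e_k-\beta_kW_k)\sum_jp_j+\beta_kV_k\,r\Big).
\]
\item $\Probe(k,i)$, for $0\le k<K$ and each agent $i$, has weight $\epsilon/B$. Agent $i$ is a \emph{$k$-probe} and is paid $p_i$. The other agents are at level $k$ and each is paid $B(\mathbf 1-p_i)$.
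\end{itemize}
The signal of agent $i$ consists of $s_i$ and of their own \emph{role} (``level $k$'' or ``$k$-probe''). The scene is not disclosed.
\end{definition}

The payment in a test is the linearization of $Bp_i$. A $k$-probe looks for the best deviation against level $k$. Agents at level $k$ gain from their teammates' original payments in $\Team(k)$ and lose from those of the probes, so they are paid for reducing the gap.

The two constants in our results can be read off this description. Paying an agent for reducing the gap takes $N$ units of payment in the team scene and one unit in each of $N-1$ probe scenes, for a total of $2N-1$. Moreover, an agent who is tested a fraction $1/B$ of the time can spend the remaining fraction $(B-1)/B$ testing the next level. Each test needs $N-1$ such partners, so the frequency of tests can grow by a factor $D$ per level.

\begin{lemma}\label{lem:valid}
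If $\lambda\le1/8$, then $\delta=\beta_0\le\dots\le\beta_K\le2\epsilon$, all scenes have positive weight, and $\Ladder(\gamma)\in\cP_B$ for every $\gamma\in\cP_1$.
\end{lemma}

\subsection{Regret Guarantees Provided by the Ladder Contract}\label{sec:guarantees}

The agents at a given level act as a team with a common objective, and the probes act as their adversary. The next lemma, which is essentially due to \citet{vSK97}, provides an equilibrium of such a game. We include a proof for completeness.

\begin{lemma}\label{lem:team}
Let $X_1,\dots,X_N,Y$ be polytopes, and let $\cL(x_1,\dots,x_N,y)$ be affine in each argument separately. If $x^\star$ maximizes $\min_{y\in Y}\cL(\cdot,y)$, then there is a minimizer $y^\star$ of $\cL(x^\star,\cdot)$ such that $x_i^\star$ maximizes $\cL(\cdot,x^\star_{-i},y^\star)$ for every $i$.
\end{lemma}

Applying the lemma one level at a time yields the counterpart of linearization for teams with bounded payments.

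\begin{theorem}\label{thm:ladder}
Let $N\ge2$, $B\ge2N-1$, $\delta\in(0,1]$, and $\gamma\in\cP_1$. For all outcome distributions $F$, all costs $c$, and every strategy profile $\bar x$ of $\gamma$ with gap $G(\bar x)\le2N\delta$, it holds that
\[
\Up(\Ladder(\gamma),c)\ge U(\bar x)-8N^2K\lambda .
\]
\end{theorem}

An equilibrium under one cost profile in $\cC$ has gap at most $2N\,d(\cC)$ under any other. Since $\Ladder(\gamma)$ does not depend on the costs, we obtain the following bound.

\begin{theorem}\label{thm:upper}
For all $N\ge2$, $B\ge2N-1$, and $\delta\in(0,1]$, it holds that $\cR^\star(N,B,\delta)\le8N^2K\lambda$.
\end{theorem}

The same contract works when the agents are themselves uncertain. An \emph{information structure} is a finitely supported common prior over tuples $(c,\theta_1,\dots,\theta_N)$ with $c\in\cC$. The tuple is drawn independently of the contract, and agent $i$ observes $\theta_i$ in place of $c$.

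\begin{corollary}\label{cor:private}
Let $B\ge2N-1$, $d(\cC)\le\delta$, and $\xi>0$. There is a single contract in $\cP_B$ that, under every information structure, has a Bayes-Nash equilibrium giving the principal at least $\sup_{c\in\cC}\OPT(c)-8N^2K\lambda-\xi$.
\end{corollary}

\section{The Ladder Contract Is Nearly Worst-Case Optimal}\label{sec:lower}

Section~\ref{sec:cascade} proves a lower bound of order $\lambda$, and Section~\ref{sec:rates} derives the resulting rates.

\subsection{A Cascade Across Scales}\label{sec:cascade}

When $B\ge2N-1$, the principal can stop a chain of deviations. The following instances make it costly to do so at any point of the chain.

\begin{definition}[``Cascade'' instances]\label{def:cascade}
Let $n\ge1$ be such that $k=n-1$ attains the maximum defining $\lambda$. Set $f:=1/(10N)$ and $\zeta:=f\lambda/32$. Define
\[
\sigma_k:=\frac\lambda2\sum_{j=0}^{n-1-k}D^j,\qquad d_{n-1}:=\frac{f\lambda}{16},\qquad d_{k-1}:=\sigma_kd_k\qquad(0\le k\le n-1).
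\]
Let $t_k:=d_0+\dots+d_{k-1}$ for $1\le k\le n$, with $t_{-1}:=t_0:=0$ and $t_\bot:=t_n$.
\begin{itemize}
\item The outcomes are $\omega_\star,\omega_0,\omega_1,\dots,\omega_N$. The first has reward $1$ and the others have reward $0$.
\item For each agent $i$, outcome $\omega_i$ has probability $f/2$ if $i$ is idle. If $a_i=k$, it has probability $f-t_k-\psi_i(a)$, where $\psi_i(a):=\max\{0,\;t_{k-1}-\max_{j\ne i}t_{a_j}\}$.
\item Outcome $\omega_\star$ has probability $\frac14+\sum_i\rho(a_i)$, where $\rho(k):=f+\zeta-5t_k$ and $\rho(\bot):=0$. Outcome $\omega_0$ has the remaining probability.
\item The uncertainty set is $\{c,\tilde c\}$, where $c_i(k):=f/2-t_k-t_{k-1}$ for $0\le k\le n$. The profile $\tilde c$ agrees with $c$, except that $\tilde c_i(0):=c_i(0)+d_{-1}$ for every $i$.
\end{itemize}
\end{definition}

Under $\tilde c$, moving from $k$ to $k+1$ saves a cost of $(1+\sigma_k)d_k$. In most profiles, the move lowers the probability of $\omega_i$ by only $d_k$, so holding an agent at $k$ requires an extra rent proportional to $\sigma_k$. The move is easier to detect when all the teammates play actions below $k$. However, holding the teammates there requires rents that are more than $D$ times larger, and under the cap this outweighs the saving.

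\begin{theorem}\label{thm:lower}
For all $N\ge2$, $B\ge2N-1$, and $\delta\in(0,1]$, it holds that $\cR^\star(N,B,\delta)\ge\lambda/3000$.
\end{theorem}

The proof also shows that the best utility achievable in $\cP_B$ \emph{with known costs} drops by at least $\lambda/320$ from $c$ to $\tilde c$. For a fixed cap, this utility therefore admits no H\"older bound in the costs that is uniform over instances, in contrast with the single-agent case \citep{BCM24}.

\subsection{The Regret as a Function of the Uncertainty Level and the Cap}\label{sec:rates}

Theorems~\ref{thm:below}, \ref{thm:upper}, and~\ref{thm:lower} together give the following picture.

\begin{corollary}\label{cor:rates}
Fix $N\ge2$ and let $\delta\to0$.
\begin{enumerate}
\item For fixed $B\ge1$, the regret $\cR^\star(N,B,\delta)$ tends to zero if and only if $B\ge2N-1$.
\item For fixed $B\ge2N-1$, it holds that $\cR^\star(N,B,\delta)=\exp\big(-\sqrt{2\ln D\,\ln(1/\delta)}+O(\ln\ln(1/\delta))\big)$.
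\item For $B=\delta^{-b}$ with fixed $b>0$, it holds that $\cR^\star(N,B,\delta)=\Theta(\delta^{\chi(b)})$, where $\chi(b):=\min_{k\in\{0,1,\dots\}}\frac{1+bk(k+1)/2}{k+2}$.
\item For a cap $B=B(\delta)$, it holds that $\cR^\star(N,B,\delta)=O(\sqrt\delta)$ if and only if $B=\Omega(1/\sqrt\delta)$.
\end{enumerate}
\end{corollary}

\appendix
\section*{Appendix}

Appendices~\ref{app:public}, \ref{app:below}, \ref{app:ladder}, and~\ref{app:lower} contain the proofs for Sections~\ref{sec:public}, \ref{sec:below}, \ref{sec:ladder}, and~\ref{sec:lower}, respectively. In the lower bounds, $\nu$ denotes the expected number of active agents in the equilibrium under consideration.

\section{Proofs Omitted from Section~\ref{sec:public}}\label{app:public}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
The outcomes are success, with reward $1$, and failure, with reward $0$. Agent~1 chooses a row and agent~2 chooses a column of the following table of success probabilities:
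\[
\begin{array}{c|cc}
&\text{work}&\text{shirk}\\\hline
\text{careful}&1&0\\
\text{lenient}&1&1/2\\
\text{block}&0&0
\end{array}
\]
Working costs $1/6$. Being careful costs $0$ under $c$ and $\delta$ under $\tilde c$. All other actions are free, and $\cC=\{c,\tilde c\}$.

Paying agent~2 the amount $1/6$ for success, and nothing else, sustains (careful, work) under $c$. Paying $1/3$ instead sustains (lenient, work) under $\tilde c$. Hence $\OPT(c)+\OPT(\tilde c)\ge\frac56+\frac23=\frac32$.

Consider a deterministic contract, and let $v_i$ be the payment to agent $i$ for success minus that for failure. If $v_2\ge1/3$, the principal gets at most $2/3$ under each cost profile. Suppose that $v_2<1/3$. Under $\tilde c$, being careful is strictly dominated, by being lenient if $v_1\ge0$ and by blocking if $v_1<0$. Against the other two rows, agent~2 strictly prefers to shirk, so the principal gets at most $1/2$. Under $c$, the principal gets at most the maximum welfare $5/6$, because the agents' equilibrium utilities are non-negative.

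In both cases, the principal's two utilities sum to at most $4/3$. The same holds for a public contract, by conditioning on the signal. Thus, the regret is at least $\frac12\big(\frac32-\frac43\big)=\frac1{12}$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:below}}\label{app:below}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For each $b\in A_i$, agent $i$ does not gain by playing $b'$ whenever their strategy selects $b$. That is,
\[
\E\Big[\mathbf 1\{a_i=b\}\Big(\langle F_a-F_{(b',a_{-i})},p_i\rangle-c_i(b)+c_i(b')\Big)\Big]\ge0 .
\]
Multiplying by $\mu(b)$ and summing over $b$ gives $\E[\langle F_a-Q_i(a),p_i\rangle-S_i(a)]\ge0$. The claim follows from $P_i(x)=\E[\langle F_a,p_i\rangle]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Let $x$ and $\tilde x$ be the equilibria of $\gamma$ selected under $c$ and $\tilde c$. The zero contract shows that $\OPT(\tilde c)\ge1/4$, so condition~(3) gives $\cR(\gamma)\ge\tilde\kappa P(\tilde x)$. The payment vectors have the same distribution in the two equilibria, and the probability of each outcome changes by at most a factor of $2$ across action profiles. Hence $P(x)\le2P(\tilde x)\le2\cR(\gamma)/\tilde\kappa$. By conditions~(1) and~(2),
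\[
\cR(\gamma)\ge\eta-\kappa P(x)\ge\eta-2\kappa\,\cR(\gamma)/\tilde\kappa,
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
We apply Lemma~\ref{lem:convert} to the instance of Definition~\ref{def:unravel}.

\paragraph{Part I: The instance is well defined.}
We have $h(0,\dots,0)=0$. If all agents are active and $M\ge1$, then $0\le h(a)\le N(M-1)+1+(N-1)M\le Ln$. If some agent is idle, then $Nn\le h(a)\le Ln$. Thus $F_{a,\omega_1}\in[L\tau,2L\tau]$. Since $\Delta=g/(32L)$, we also have $F_{a,\omega_\star}\in[\frac14,\frac14+\frac1{32}]$ and $F_{a,\omega_0}\in[\frac12,\frac34]$. The hypotheses of Lemma~\ref{lem:convert} on $F$ follow. The costs of active agents lie in $[g\tau,L\tau]$, and $d(\cC)=(L-g)\tau/n\le\delta$.

\paragraph{Part II: The cost profile $c$.}
Pay every agent $1$ on $\omega_1$ and nothing otherwise, and consider the profile $(0,\dots,0)$. A deviation to $k\ge1$ raises the height to $L(k-1)+1$, and it saves a cost of only $(L-g)(k-1)\tau/n$. A deviation to $\bot$ raises the height to $Ln$, so it loses $L\tau\ge c_i(0)$. Hence the profile is an equilibrium, and
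\[
\OPT(c)\ge\tfrac14+N\Delta-2NL\tau=\tfrac14+\eta,\qquad \eta:=N\Delta/2 .
\]
In any equilibrium of any contract, the agents' utilities are non-negative, so $P\ge g\tau\nu$. Therefore $U\le\frac14+\Delta\nu\le\frac14+\kappa P$ with $\kappa:=4L/g$.

\paragraph{Part III: The cost profile $\tilde c$.}
Fix an equilibrium of a contract in $\cP_B$. We claim that only $n$ and $\bot$ are played. Otherwise, let $k<n$ be the smallest number that some agent plays with positive probability, and let $i$ be such an agent. Consider a profile $a$ in the support of the equilibrium with $a_i=k$, and replace $a_i$ with $k+1$. The height changes by exactly one:
\begin{itemize}
\item If another agent is idle, it decreases by one.
\item If all agents are active and $M>k$, then $M$ does not change, and only the term $|a_i-M+1|$ changes, by one.
\item If all agents are active and $M=k$, then all of them play $k$, by the choice of $k$. The height goes from $Nk$ to $Nk+1$.
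\end{itemize}
Thus, the replacement only moves probability $\tau/n$ between $\omega_1$ and $\omega_0$. It changes the expected payment by at most $B\tau/n$ and lowers the cost by $(L-g)\tau/n$. Since $L-g>B$, it is strictly profitable. This contradiction proves the claim.

All profiles in $\{n,\bot\}^N$ have height $Nn$. On these profiles, switching from $n$ to $\bot$ only moves probability $\Delta$ from $\omega_\star$ to $\omega_0$. Apply Lemma~\ref{lem:dual} to this switch with multiplier $1/(4\Delta)$, setting the other multipliers to zero. The residuals are non-negative on the support of the equilibrium, because $F_{a,\omega_\star}\ge1/4$. Hence
\[
P\ge\frac{g\tau}{4\Delta}\,\nu=2\Delta\nu,\qquad\text{and so}\qquad U=\tfrac14+\Delta\nu-P\le\tfrac14-\tfrac12P .
\]

Lemma~\ref{lem:convert} with $\tilde\kappa=1/2$ now shows that every $\gamma\in\cP_B$ satisfies
\[
\cR(\gamma)\ge\frac{Ng/(64L)}{1+16L/g}\ge\frac{Ng^2}{1088L^2}\ge\frac{g^2}{5000N}.\qedhere
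\]
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:ladder}}\label{app:ladder}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
We have $\epsilon\le1/4$ and $m_k\ge\epsilon$ for all $k$, so the sequence $\beta_k$ is non-decreasing. Expanding the product that defines $\beta_K$,
\[
\beta_K=\frac\delta\epsilon\prod_{j=1}^{K-1}\Big(1+\frac{D^{-j}}\epsilon\Big)
\le\frac\delta\epsilon\sum_{k\ge0}\epsilon^{-k}\sum_{1\le j_1<\dots<j_k}D^{-(j_1+\dots+j_k)} .
\]
Summing over the increments $j_1,j_2-j_1,\dots,j_k-j_{k-1}$, the inner sum equals $\prod_{l=1}^k\frac{D^{-l}}{1-D^{-l}}$. This is at most $4D^{-k(k+1)/2}$, since $D\ge2$ and $\prod_{l\ge1}(1-2^{-l})\ge\frac12\big(1-\sum_{l\ge2}2^{-l}\big)=\frac14$. By Equation~\eqref{eq:lambda}, $\delta D^{-k(k+1)/2}\le\lambda^{k+2}$ for every $k$. Therefore
\[
\beta_K\le\frac{4\lambda^2}\epsilon\sum_{k\ge0}2^{-k}=2\epsilon .
\]

In particular, $\beta_k\le1/2$, and the payments in the test and probe scenes lie in $[0,B]$. We have $q_K=V_K=1-1/B$ and $e_K=W_K=0$, so the payment in $\Team(K)$ is $\beta_Kr$.

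It remains to consider $\Team(k)$ for $k<K$. For $1\le k<K$, the identity $(N-1)w_{k+1}=(B-1)w_k$ gives $Bq_k=(B-N+1)\epsilon$. For $k=0$, we have $Bq_0=(B-N+1)\epsilon-(N-1)w_1$. Since $B\ge2N-1$ and $w_1=D^{1-K}\le\delta/2$, in both cases
\begin{equation}\label{eq:capacity}
Bq_k\ge N\epsilon-(N-1)\delta/2>0,
\end{equation}
where positivity follows from $\epsilon\ge2\sqrt\delta$.

Next, $1\le W_k\le2$ and $\beta_k\le\beta_{K-1}=\epsilon\beta_K\le2\epsilon^2$. Thus $\beta_kW_k\le4\epsilon^2\le\epsilon$, and the payment is non-negative. Since all entries of $r$ and of the $p_j$ are at most $1$, the payment multiplied by $q_k$ is at most
\[
N\epsilon-\beta_k(NW_k-V_k)=N\epsilon-\beta_k\Big(1-\frac1B\Big)(NW_k-1)\le N\epsilon-(N-1)\delta/2 .
\]
By Inequality~\eqref{eq:capacity}, the payment is at most $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:team}]
Let $v:=\min_y\cL(x^\star,y)$, and let $Y^\star$ be the face of $Y$ on which the minimum is attained. For $z\in\prod_iX_i$, define
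\[
H(z,y):=\sum_i\big(\cL(z_i,x^\star_{-i},y)-\cL(x^\star,y)\big).
\]
This function is affine in $z$ and affine in $y$. Suppose that some $z$ satisfies $H(z,y)>0$ for all $y\in Y^\star$. For every vertex $y$ of $Y$,
\[
\cL\big(x^\star+t(z-x^\star),y\big)=\cL(x^\star,y)+tH(z,y)+O(t^2).
\]
For small $t>0$, this exceeds $v$: either $y\in Y^\star$ and $H(z,y)>0$, or $\cL(x^\star,y)>v$. Since $Y$ has finitely many vertices, this contradicts the choice of $x^\star$.

Hence $\max_z\min_{y\in Y^\star}H(z,y)\le0$. By the minimax theorem, some $y^\star\in Y^\star$ satisfies $H(z,y^\star)\le0$ for all $z$. Taking $z=(z_i,x^\star_{-i})$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
If $\lambda>1/8$, the claim holds because $U(\bar x)\le1$ and the zero contract gives non-negative utility. Assume that $\lambda\le1/8$. Throughout the proof, $X_i$, $R$, $P_i$, $C_i$, $u_i$, $U$, and $G$ refer to the contract $\gamma$ under $F$ and $c$.

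A strategy of agent $i$ in $\Ladder(\gamma)$ consists of one element of $X_i$ for each role. We write $x_i^k$ for the one used at level $k$, and $y_i^k$ for the one used as a $k$-probe. The agent is at level $k$ in the scenes $\Team(k)$, $\Test(k,i)$, $\Probe(k,j)$, and $\Test(k+1,j)$ with $j\ne i$, whenever these exist. By the definition of $q_k$, their total weight is $m_k$. Adding the scenes in which the agent is a probe, the total weight $Z$ of all scenes satisfies
\begin{equation}\label{eq:Z}
1\le W_0\le Z=W_0+K\epsilon(1+1/B)\le W_0+2K\epsilon .
\end{equation}

\paragraph{Part I: Choice of the strategies.}
Let $T_i:=R/B-P_i$, and define
\[
J(x^0,\dots,x^K):=q_KR(x^K)+\sum_{k=1}^Kw_k\sum_iT_i(x_i^k,x_{-i}^{k-1}).
\]
Part~III shows that $J/Z$ is a lower bound on the principal's utility, up to a small error.

We choose $x^0,x^1,\dots,x^K$ in this order. Given $x^0,\dots,x^{k-1}$, let $J_k(x):=J(x^0,\dots,x^{k-1},x,\dots,x)$. Up to a term that does not depend on $x$,
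\begin{equation}\label{eq:Jk}
J_k(x)=w_k\sum_iT_i(x_i,x_{-i}^{k-1})+V_kR(x)-W_kP(x).
\end{equation}
For $k=0$, terms multiplied by $w_0=0$ are omitted here and below, and Equation~\eqref{eq:Jk} holds exactly. Define the loss against the previous level,
\[
E_k(x):=\sum_j\Big(\max_{z_j\in X_j}u_j(z_j,x_{-j}^{k-1})-u_j(x_j,x_{-j}^{k-1})\Big)\ge0,
\]
and, for $x,y\in X$, let
\[
\cL_k(x,y):=\beta_kJ_k(x)-w_kE_k(x)-e_k\sum_j\big(u_j(y_j,x_{-j})-u_j(x)\big).
\]
This function is affine in each $x_i$. It is jointly affine in $y$, because each summand involves only one $y_j$. Moreover,
\[
\Phi_k(x):=\min_{y\in X}\cL_k(x,y)=\beta_kJ_k(x)-w_kE_k(x)-e_kG(x).
\]
Let $x^k$ be a maximizer of $\Phi_k$, and let $y^k$ be given by Lemma~\ref{lem:team}. For $k=K$, the function $\cL_K$ does not depend on $y$, and $y^K$ is not played.

\paragraph{Part II: The strategies form an equilibrium.}
Each agent has exactly one role in each scene. Thus, their utility is a sum over roles, and it suffices to rule out deviations in one role at a time.

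As a $k$-probe, agent $i$ maximizes $u_i(\cdot,x^k_{-i})$. The strategy $y_i^k$ does so, because $y^k$ minimizes $\cL_k(x^k,\cdot)$ and $e_k>0$ for $k<K$.

Suppose that agent $i$ plays $x_i$ at level $k$, and write $x=(x_i,x^k_{-i})$. Summing over the scenes with their weights, the contribution of this role is
\begin{align*}
&w_kP_i(x_i,x^{k-1}_{-i})+\beta_kw_kT_i(x_i,x^{k-1}_{-i})&&\text{from }\Test(k,i)\\
&\quad+e_kP(x)+\beta_k\big(V_kR(x)-W_kP(x)\big)&&\text{from }\Team(k)\\
&\quad+e_k\sum_{j\ne i}\big(1-P_j(y_j^k,x_{-j})\big)&&\text{from }\Probe(k,j),\ j\neq i\\
&\quad-(w_k+e_k)\,C_i(x_i)&&\text{from the costs.}
\end{align*}
We compare this with $\cL_k(x,y^k)$, ignoring terms that do not depend on $x_i$. The terms containing $\beta_k$ give $\beta_kJ_k(x)$, by Equation~\eqref{eq:Jk}. The other terms containing $w_k$ give $-w_kE_k(x)$. The terms containing $e_k$ give the last term of $\cL_k$, since $u_i(y_i^k,x_{-i})$ and the costs of the other agents do not depend on $x_i$. Hence, the contribution equals $\cL_k(x,y^k)$ up to a constant, and $x_i^k$ maximizes it by Lemma~\ref{lem:team}.

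\paragraph{Part III: The principal's utility.}
For $k\ge1$, we have $J_k(x^{k-1})=J_{k-1}(x^{k-1})$ and $E_k(x^{k-1})=G(x^{k-1})$. We also have $m_k/\beta_k=e_{k-1}/\beta_{k-1}$. Therefore
\[
\frac{\Phi_k(x^k)}{\beta_k}\ge\frac{\Phi_k(x^{k-1})}{\beta_k}
=J_{k-1}(x^{k-1})-\frac{e_{k-1}}{\beta_{k-1}}\,G(x^{k-1})\ge\frac{\Phi_{k-1}(x^{k-1})}{\beta_{k-1}} .
\]
Chaining these inequalities,
\[
J(x^0,\dots,x^K)\ge\frac{\Phi_K(x^K)}{\beta_K}\ge\frac{\Phi_0(\bar x)}{\beta_0}
=V_0R(\bar x)-W_0P(\bar x)-\frac\epsilon\delta\,G(\bar x).
\]
Since $W_0\le\frac{D}{D-1}=\frac{B-1}{B-N}$, we have $B(V_0-W_0)=B-1-(B-N)W_0\ge0$. Together with $G(\bar x)\le2N\delta$, this gives
\begin{equation}\label{eq:J}
J(x^0,\dots,x^K)\ge W_0U(\bar x)-2N\epsilon .
\end{equation}

Let $\widehat U$ be the principal's utility in the equilibrium. The quantity $J$ accounts for the weighted rewards in $\Team(K)$ and in the tests, and for the part $w_kP_i$ of the weighted payment in each test. The remaining rewards are non-negative. The remaining weighted payments are bounded as follows:
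\begin{itemize}
\item In the tests and in $\Team(K)$, they total at most $N\beta_K(W_0/B+q_K)\le2N\beta_K\le4N\epsilon$.
\item In each scene $\Team(k)$ with $k<K$, they total at most $N^2\epsilon$, by the proof of Lemma~\ref{lem:valid}.
\item In each of the $KN$ probe scenes, they total at most $(\epsilon/B)\cdot NB=N\epsilon$.
\end{itemize}
By Inequalities~\eqref{eq:J} and~\eqref{eq:Z}, and since $U(\bar x)\le1$,
\[
Z\widehat U\ge W_0U(\bar x)-(6N+2KN^2)\epsilon\ge Z\,U(\bar x)-(2K+6N+2KN^2)\epsilon .
\]
As $N,K\ge2$, the last bracket is at most $4KN^2$. Dividing by $Z\ge1$ and using $\epsilon=2\lambda$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an instance with $d(\cC)\le\delta$ and a number $\xi>0$. Choose $\bar c\in\cC$, a contract $\gamma\in\cP_1$, and an equilibrium $\bar x$ of $\gamma$ under $\bar c$ such that $U(\bar x)\ge\sup_{c\in\cC}\OPT(c)-\xi$. Replacing $\bar c$ with any $c\in\cC$ changes each $u_i$ by at most $\delta$ and does not change $U$. Hence $G(\bar x)\le2N\delta$ under $c$. By Lemma~\ref{lem:valid} and Theorem~\ref{thm:ladder}, the contract $\Ladder(\gamma)$ belongs to $\cP_B$ and has regret at most $8N^2K\lambda+\xi$. Letting $\xi\to0$ gives the result.
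\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:private}]
Take $\bar c$, $\gamma$, and $\bar x$ as in the previous proof. Given an information structure, let $X_i$ be the polytope of maps from pairs $(\theta_i,s_i)$ to distributions over $A_i$, and define $R$, $P_i$, and $C_i$ as ex-ante expectations. They are still affine in each strategy, and $C_i$ still depends only on $x_i$. Thus, the proof of Theorem~\ref{thm:ladder} applies without changes.

Regard $\bar x$ as a profile that ignores the types. Against $\bar x_{-i}$, a deviation $y_i$ earns the same payment as its average over $\theta_i$, and its cost is within $\delta$ of the cost of that average under $\bar c$. The cost of $\bar x_i$ is also within $\delta$ of its cost under $\bar c$. Hence $G(\bar x)\le2N\delta$, and the claim follows.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
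We apply Lemma~\ref{lem:convert} to the instance of Definition~\ref{def:cascade}.

\paragraph{Part I: The instance is well defined.}
By the choice of $n$, we have $\lambda^{n+1}D^{n(n-1)/2}=\delta$. If $n\ge2$, the term $k=n-2$ in Equation~\eqref{eq:lambda} gives $\lambda^nD^{(n-1)(n-2)/2}\ge\delta$, so $\lambda D^{n-1}\le1$. This also holds for $n=1$. Since $D\ge2$,
\[
\lambda/2\le\sigma_k\le\lambda D^{n-1-k}\le2^{-k}\qquad(0\le k\le n-1).
\]
It follows that
\[
d(\cC)=d_{-1}=d_{n-1}\prod_{k=0}^{n-1}\sigma_k\le\lambda^{n+1}D^{n(n-1)/2}=\delta,
\qquad 2\zeta=d_{n-1}\le t_n\le2d_{n-1}\le f/8 .
\]
Hence $F_{a,\omega_i}\in[f/2,f]$ for each agent $i$, $\rho(k)\in[0,2f]$, and $f/4\le c_i(k)\le\tilde c_i(k)\le f$. Moreover, $F_{a,\omega_\star}\in[0.25,0.45]$ and $F_{a,\omega_0}\in[0.45,0.75]$. The hypotheses of Lemma~\ref{lem:convert} on $F$ follow.

Because outcome probabilities vary by at most a factor of $2$, a switch from $k$ to $\bot$ with multiplier $2$ always has a non-negative residual. Under $c$, its saving is $2c_i(k)\ge f/2$, and
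\begin{equation}\label{eq:idle}
\rho(k)-2c_i(k)=\zeta-3t_k+2t_{k-1}\le\zeta-t_k .
\end{equation}

\paragraph{Part II: The cost profile $c$.}
Pay each agent $i$ the amount $1$ on $\omega_i$ and nothing otherwise. If the others play $0$, action $k$ gives agent $i$ utility $f-t_k-t_{k-1}-c_i(k)=f/2$, and so does $\bot$. Thus $(0,\dots,0)$ is an equilibrium, and
\[
\OPT(c)\ge\tfrac14+N(f+\zeta)-Nf=\tfrac14+\eta,\qquad\eta:=N\zeta=\lambda/320 .
\]
In any equilibrium of any contract, apply Lemma~\ref{lem:dual} with the switch to $\bot$ and multiplier $2$ at every action. This gives $P\ge f\nu/2$ and, by Inequality~\eqref{eq:idle}, $U\le\frac14+\zeta\nu$. Hence $U\le\frac14+\kappa P$ with $\kappa:=2\zeta/f=\lambda/16$.

\paragraph{Part III: The cost profile $\tilde c$.}
Fix an equilibrium of a contract in $\cP_B$. For $0\le k<n$, let $z_k:=(f-2t_k)\sigma_k$. This sequence is decreasing. Since $f-2t_k\ge3f/4$ and $\sigma_{k-1}=D\sigma_k+\lambda/2$, it satisfies
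\begin{equation}\label{eq:z}
z_k\ge12\zeta\quad(0\le k<n),\qquad z_{k-1}\ge Dz_k+12\zeta\quad(1\le k<n).
\end{equation}

We apply Lemma~\ref{lem:dual} with the following choices. Action $\bot$ has multiplier $0$. Action $n$ is switched to $\bot$ with multiplier $2$. Each action $k<n$ is switched to $k+1$ with multiplier $(f-2t_k)/d_k$.

First, consider the savings. For all $0\le k<n$, we have $\tilde c_i(k)-\tilde c_i(k+1)=d_k+d_{k-1}=(1+\sigma_k)d_k$; for $k=0$, this uses the perturbation. The saving at $k<n$ is therefore $f-2t_k+z_k$. For action $n$, we use Inequality~\eqref{eq:idle} with $\tilde c_i(n)=c_i(n)$ and $t_n\ge2\zeta$. Altogether,
\begin{equation}\label{eq:net}
\rho(a_i)-S_i(a)\le\begin{cases}\zeta-z_k&\text{if }a_i=k<n,\\-\zeta&\text{if }a_i=n,\\0&\text{if }a_i=\bot.\end{cases}
\end{equation}

Next, consider the residuals. They are non-negative if $a_i\in\{n,\bot\}$. Suppose that $a_i=k<n$, and call $i$ the \emph{leader} of $a$ if, in addition, all other agents are active and play actions below $k$. A profile has at most one leader. The switch to $k+1$ has the following effects.
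\begin{itemize}
\item The term $\psi_i$ increases by $d_{k-1}$ if $i$ is the leader, and it remains zero otherwise. Thus, the probability of $\omega_i$ falls by $(1+\sigma_k)d_k$ in the first case and by $d_k$ in the second. As $F_{a,\omega_i}\ge f-2t_k$, the residual at $\omega_i$ is at least $-z_k$ in the first case and non-negative in the second.
\item For $j\ne i$, the probability of $\omega_j$ does not fall. It rises only if $j$ is active and $\psi_j(a)>0$, which holds for at most one $j$, and then by at most $d_k$.
\item The probability of $\omega_\star$ falls by $5d_k$, so its residual is at least $\frac14-5f\ge0$.
\item By the previous three points, the probability of $\omega_0$ does not fall.
\end{itemize}
Since payments lie in $[0,B]$, we have $\langle Q_i(a),p_i\rangle\ge-Bz_{a_i}$ if $i$ is the leader, and $\langle Q_i(a),p_i\rangle\ge0$ otherwise. Lemma~\ref{lem:dual} then yields $U\le\frac14+\E[\Xi(a)]$, where
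\[
\Xi(a):=\sum_i\big(\rho(a_i)-S_i(a)\big)+\sum_{i\text{ leader of }a}Bz_{a_i}.
\]

If $a$ has no leader, each active agent contributes at most $-\zeta$ to $\Xi(a)$, by Inequalities~\eqref{eq:z} and~\eqref{eq:net}. If $a$ has a leader who plays $k$, then $k\ge1$, all $N$ agents are active, and the other agents play at most $k-1$. In this case,
\[
\Xi(a)\le N\zeta+(B-1)z_k-(N-1)z_{k-1}\le N\zeta-12(N-1)\zeta\le-N\zeta,
\]
where the second step uses Inequality~\eqref{eq:z} and $B-1=(N-1)D$. We conclude that $U\le\frac14-\zeta\nu$. Since $R\le\frac14+2f\nu$,
\[
P=R-U\le\Big(1+\frac{2f}\zeta\Big)\Big(\frac14-U\Big)\le\frac{65}\lambda\Big(\frac14-U\Big).
\]
That is, $U\le\frac14-\tilde\kappa P$ with $\tilde\kappa:=\lambda/65$.

By Lemma~\ref{lem:convert}, every $\gamma\in\cP_B$ satisfies $\cR(\gamma)\ge\frac{\lambda/320}{1+65/8}=\frac\lambda{2920}\ge\frac{\lambda}{3000}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
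Substituting $j=k+2$ in Equation~\eqref{eq:lambda},
\[
\ln\frac1\lambda=\min_{j\in\{2,3,\dots\}}\Big\{\frac{\ln(D/\delta)}j+\frac{j-3}2\ln D\Big\}.
\]
By the AM-GM inequality, this is at least $\sqrt{2\ln D\,\ln(D/\delta)}-\frac32\ln D$. The choice $j=\big\lceil\sqrt{2\ln(D/\delta)/\ln D}\,\big\rceil$ exceeds this value by at most $\frac12\ln D$. For fixed $D$, it follows that $\ln(1/\lambda)=\sqrt{2\ln D\,\ln(1/\delta)}+O(1)$. Since $K=O(\ln(1/\delta))$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give point~(2). Point~(1) follows from point~(2) and Theorem~\ref{thm:below}.

For point~(3), we have $D=\Theta(\delta^{-b})$, so $K=O(1)$. The expression in braces is convex in $j$, and its real minimizer $\sqrt{2\ln(D/\delta)/\ln D}$ stays bounded. Hence, only boundedly many terms matter in Equation~\eqref{eq:lambda}, and $\lambda=\Theta(\delta^{\chi(b)})$.

For point~(4), suppose first that $D\ge\alpha/\sqrt\delta$ for a constant $\alpha\in(0,1]$. Then $K=O(1)$, and each term in Equation~\eqref{eq:lambda} is at most $(\delta D^{-k})^{1/(k+2)}\le\sqrt\delta/\alpha$. Theorem~\ref{thm:upper} gives regret $O(\sqrt\delta)$. Conversely, suppose that the regret is $O(\sqrt\delta)$. The regret is non-increasing in $B$, so point~(2) applied to the cap $2N-1$ forces $B(\delta)\ge2N-1$ for all small $\delta$. Theorem~\ref{thm:lower} and the term $k=1$ in Equation~\eqref{eq:lambda} then give $(\delta/D)^{1/3}=O(\sqrt\delta)$, which means that $D=\Omega(1/\sqrt\delta)$.
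\end{proof}

\end{document}
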